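\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}

\title{Learning Sparsely Activated Networks\\ in Fully Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-hidden-layer ReLU network is sparsely activated if at most $k$ of its $s$ hidden units fire on any input. Awasthi, Dikkala, Kamath and Meka (2024) showed that such networks can be learned under the uniform distribution on $\{-1,1\}^n$ in time $n^{\poly(k,\log(ns),W,B,1/\eps)}$, where $W$ and $B$ bound the weights and biases and $\eps$ is the error.

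We give an algorithm with run-time $n^{O(k^3\log^5(sW/\eps))}$. The dependence of the exponent on $W$ and $1/\eps$ improves exponentially, and its dependence on $n$ and $B$ disappears. Low-degree polynomial regression cannot achieve this. Our proof shows that a sparsely activated network is close to a shallow decision tree with $O(k)$ units at each leaf, and hence to a low-degree rational function. For $k=1$ and polynomial parameters we obtain run-time $n^{O(\log n)}$, which matches the known conditional lower bound. We also determine, up to a factor of $\log^{1/3}s$, the degree that polynomial regression needs.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the MLP layers of trained transformers, only a small fraction of the neurons respond to a given input, and different inputs use different neurons \citep{li23}. To understand whether this makes learning easier, \citet{adkm} introduced the following class. Let $\cX=\{-1,1\}^n$ and $\sigma(z)=\max\{z,0\}$.

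\begin{definition}[Sparsely Activated Networks; \citealp{adkm}]\label{def:class}
A function $h(x)=\sum_{j=1}^s u_j\sigma(\ang{w_j,x}-b_j)$ belongs to $\cH_{n,s,k}$ if every $x\in\cX$ satisfies $\ang{w_j,x}>b_j$ for at most $k$ indices $j$. It belongs to $\cH_{n,s,k}^{W,B}$ if, in addition, $\|u\|_\infty\max_j\|w_j\|_2\le W$ and $\|u\|_\infty\max_j|b_j|\le B$.
\end{definition}

Their main theorem states that, under the uniform distribution, $\cH_{n,s,k}^{W,B}$ can be learned to squared error $\eps$ in time roughly $n^d$, using polynomial regression of degree
\begin{equation}\label{eq:old}
d=\Theta\big((k^8W^4\log^4(ns)+k^6B^4\log s)/\eps^2\big).
\end{equation}
They also show that time $n^{\Omega(\log s)}$ is necessary, even for $k=1$, under the standard conjecture on the hardness of learning juntas. The upper bound is quasi-polynomial only when $W$, $B$ and $1/\eps$ are polylogarithmic. Already for $k=W=1$ and $\eps=n^{-1/2}$, it is no better than reading the truth table.

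\paragraph{Learning under the uniform distribution.}
Our main result is an algorithm that is quasi-polynomial in the weight bound and the accuracy as well. None of our results needs a bound on the biases, and we write $\cH_{n,s,k}^W$ for $\cH_{n,s,k}^{W,\infty}$.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:main-inf}
For $W\ge1$ and $\eps\le1/2$, the class $\cH_{n,s,k}^W$ can be PAC learned under the uniform distribution in time $n^{O(k^3\log^5(sW/\eps))}$.
\end{theorem}

A single ReLU already requires polynomials of degree $\Omega((W^2/\eps)^{2/3})$, so we have to use different hypotheses. The main step is a structure theorem (Theorem~\ref{thm:tree}): after a small number of input bits have been queried adaptively, all but $O(k)$ of the units become negligible. A network with $O(k)$ units is close to a ratio of two low-degree polynomials, and we can fit such a ratio with one convex program.

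\paragraph{Matching the lower bound for $k=1$.}
For one active unit, a different algorithm gives a smaller exponent and does not depend on the weights.

\begin{theorem}[Informal; see Theorem~\ref{thm:one}]\label{thm:one-inf}
From uniform examples of any $h\in\cH_{n,s,1}$, one can find a function $f$ with $\Pr[f(x)\ne h(x)]\le\eta$ in time $(ns/\eta)^{O(\log(ns/\eta))}$.
\end{theorem}

When $s=n^{\Theta(1)}$ and $W,1/\eps\le\poly(n)$, this gives a PAC learner with run-time $n^{O(\log s)}$. Under the junta conjecture, this is optimal up to the constant in the exponent. On the instances used in the lower bound, \eqref{eq:old} gives the exponent $\log^6(n)/\eps^2$.

\paragraph{Learning under arbitrary labels.}
The two theorems above concern the realizable setting, in which the theorem of \citet{adkm} is stated. Polynomial regression also applies to arbitrary labels, and we give a nearly tight analysis of its degree.

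\begin{theorem}[Informal; see Theorem~\ref{thm:agnostic} and Remark~\ref{rem:tight}]
Let $\kappa=k^2W^2/\eps\ge1$. The degree \eqref{eq:old} can be replaced by $O(\min\{\kappa,\ \kappa^{2/3}\log^{1/3}(3s)\})$, and degree $\Omega(\kappa^{2/3})$ is necessary.
\end{theorem}

\subsection{Related Work}

To our knowledge, \eqref{eq:old} is the best previous bound for this problem. \citet{li26} nearly settled a conjecture of \citet{adkm} on the Rademacher complexity of the class. Their results are statistical and give no run-time bounds.

Much is known about narrow networks. Under Gaussian inputs, bias-free networks of width $s$ can be learned in time $(ns/\eps)^{O(s)}$ \citep{dk24}, and in polynomial time when the outer weights are positive \citep{ddwz26,zheng26}. On the hypercube, functions of $s$ halfspaces can be learned in time $(ns/\eps)^{O(s)}$ with membership queries \citep{gkm12}. Here the outer weights have arbitrary signs, the width is large, and the learner sees only random examples.

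Our proofs build on several known ideas. The rational approximation of \citet{newman} was applied to threshold functions by \citet{brs} and to ReLU networks by \citet{telgarsky}. \citet{kos} used it to learn functions of a few low-weight halfspaces in quasi-polynomial time, and their work is the closest precedent for our treatment of the leaves. Splitting a weight vector into a head and a tail is standard \citep{servedio}. Our tree is modeled on the classical construction of decision trees from certificates that must overlap \citep[see][]{bdw}. Lemma~\ref{lem:spread} is related to the plank theorem of \citet{ball}, and its proof follows the idea of rounding a suitably biased point, which \citet{yy} and \citet{klein} used for slicing the hypercube. Section~\ref{sec:one} fits a union of two hyperplanes by a quadratic, as in generalized PCA \citep{vms}. Appendix~\ref{apx:tail} gives a second-order version of arguments of \citet{peres} and \citet{kane}, both of which are also used by \citet{adkm}.

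\section{Preliminaries}\label{sec:prelims}

Throughout, $n\ge2$, $1\le k\le s$, $0<\delta\le1/2$, and logarithms are natural. Unless stated otherwise, $x$ is uniform on $\cX$, and $\|f\|_2^2=\E f(x)^2$. The loss of a predictor is $\cL(f)=\frac12\E(f(x)-y)^2$. An algorithm $(\eps,\delta)$-PAC learns a class if, given examples $(x,h(x))$ for any $h$ in the class, it outputs $f$ with $\cL(f)\le\eps$ with probability at least $1-\delta$. Real arithmetic operations, including square roots, have unit cost. We write $\clip_Y$ for projection onto $[-Y,Y]$ and $x^{\oplus A}$ for $x$ with the coordinates in $A$ flipped. We set $\sgn(0)=0$.

Absorbing $|u_j|$ into the $j$-th unit, we write every $h\in\cH^W_{n,s,k}$ as
\[
h(x)=\sum_{j=1}^s\tau_j\sigma(\ell_j(x)),\qquad \ell_j(x)=\ang{w_j,x}-b_j,\quad \tau_j\in\{-1,1\},\quad\|w_j\|_2\le W.
\]
Unit $j$ is \emph{active} at $x$ if $\ell_j(x)>0$. Let $Z(x)=\max_j|\ang{w_j,x}|$, and let $h(0)$ be the value of this formula at the origin. Then
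\begin{equation}\label{eq:Z}
\Pr[Z>r]\le2se^{-r^2/(2W^2)}\quad(r\ge0),\qquad\qquad |h(x)-h(0)|\le2kZ(x).
\end{equation}
The first inequality follows from Hoeffding's inequality and a union bound. For the second, a unit with $\ell_j(x)>0$ or $\ell_j(0)>0$ is active at $x$ or at $-x$, so at most $2k$ units contribute.

\subsection{Restrictions of Halfspaces}

A \emph{subcube} $C\subseteq\cX$ fixes some coordinates and leaves the others \emph{free}. We write $\Pr_C$ for the uniform distribution on $C$. Given a parameter $L\ge1$, unit $j$ is \emph{live} on $C$ if $\Pr_C[\ell_j>0]\ge e^{-L}$.

For an affine function $\ell$ with weight vector $w$, the \emph{favorable} value of $x_i$ is $1$ if $w_i\ge0$ and $-1$ otherwise. The \emph{$t$-head} of $\ell$ on $C$ consists of the $t$ free coordinates with the largest $|w_i|$, with ties broken by index. If fewer than $t$ coordinates are free, it consists of all of them.

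\begin{lemma}\label{lem:margin}
Suppose that $\Pr_C[\ell>0]\ge\theta>0$, and let $t\ge8\log(2/\theta)$ be an integer. Obtain $C'$ from $C$ by fixing the $t$-head of $\ell$ to its favorable values. Let $\mu$ be the largest $|w_i|$ over the free coordinates of $C'$, or $0$ if there are none. Then $\Pr_{C'}[\ell>t\mu/2]\ge\theta/2$.
\end{lemma}

\begin{proof}
If $C'$ is a single point, that point maximizes $\ell$ on $C$ and the claim is clear. Otherwise the head has $t$ coordinates, and fewer than $t/4$ of them are unfavorable with probability at most $e^{-t/8}\le\theta/2$. So with probability at least $\theta/2$, a uniform $x\in C$ has $\ell(x)>0$ and at least $t/4$ unfavorable head coordinates. Making the head favorable maps $x$ to a uniform point of $C'$, and on this event it increases $\ell$ by at least $2\mu\cdot t/4$.
\end{proof}

We will combine this with the following consequence of Hoeffding's inequality. Since $e^{-2L}<e^{-L}/2$, for all reals $c,r$ and all vectors $v$,
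\begin{equation}\label{eq:hoeff}
\Pr[c+\ang{v,x}>r]\ge e^{-L}/2\quad\Longrightarrow\quad c+2\sqrt L\,\|v\|_2>r.
\end{equation}

\subsection{Rational Approximation and the Rational Regression Algorithm}

\begin{lemma}[after \citealp{newman}]\label{lem:newman}
For every integer $N\ge5$ there are polynomials $p_N,q_N$ of degree at most $N+1$ such that $|p_N(z)/q_N(z)-\sigma(z)|\le\frac32e^{-\sqrt N}$ for $z\in[-1,1]$, and for all $z\in\R$,
\[
q_N(z)\ge1,\qquad |p_N(z)|,\ |q_N(z)|\le e^{N^{3/2}}(1+|z|)^{N+1}.
\]
\end{lemma}

\begin{proof}
Let $\pi(z)=\prod_{i=0}^{N-1}(z+e^{-i/\sqrt N})$. Newman's theorem states that $r(z)=z\,\frac{\pi(z)-\pi(-z)}{\pi(z)+\pi(-z)}$ is within $3e^{-\sqrt N}$ of $|z|$ on $[-1,1]$. Put $p_N(z)=z\pi(z)/(2\pi(0))$ and $q_N(z)=(\pi(z)+\pi(-z))/(2\pi(0))$, so that $p_N/q_N=(z+r(z))/2$. The polynomial $q_N$ is even, has nonnegative coefficients, and has constant term $1$. The upper bounds follow from $\pi(0)\ge e^{-N^{3/2}}$ and $|\pi(\pm z)|\le(1+|z|)^N$.
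\end{proof}

As is classical in rational approximation, we make the fitting problem convex by clearing the denominator. Define
\[
\psi(p,q,y)=\sigma\big(|p-yq|-q+1\big),
\]
which is convex in $(p,q)$. We have $\psi(0,0,y)=1$, and $\psi(p,q,y)=0$ whenever $q\ge2$ and $|p/q-y|\le1/2$.

\begin{lemma}\label{lem:regression}
Let $Y,M\ge1$, $0<\beta<1$ and $f:\cX\to[-Y,Y]$. Suppose that there are polynomials $P,Q$ of degree at most $d$ with $\|P\|_2,\|Q\|_2\le M$ and $\E\psi(P(x),Q(x),f(x))\le2\beta$. Then, from uniform examples of $f$ and in time $\poly(n^d,M,Y,1/\beta)\log(1/\delta)$, one can find $\tilde f$ such that $\|\tilde f-f\|_2^2\le1+12Y^2\beta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By Parseval's identity, the vector of Fourier coefficients of $(P,Q)$ lies in the Euclidean ball of radius $2M$. On each example, $\psi$ is a convex and $(Y+2)(n+1)^{d/2}$-Lipschitz function of this vector. For convex $G$-Lipschitz losses on a ball of radius $\rho$, averaged projected subgradient descent on $m$ examples has excess expected loss $O(G\rho\sqrt{\log(1/\delta)/m})$ with probability $1-\delta$ \citep{zinkevich,ccg}. So within the stated time we find $\tilde P,\tilde Q$ with $\E\psi(\tilde P,\tilde Q,f)\le3\beta$.

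Output $\tilde f=\clip_Y(\tilde P/\tilde Q)$ where $\tilde Q>0$, and $0$ elsewhere. By Markov's inequality, $\psi<1$ except with probability $3\beta$. Where $\psi<1$ we have $|\tilde P-f\tilde Q|<\tilde Q$, and hence $|\tilde f-f|<1$. Elsewhere $|\tilde f-f|\le2Y$.
\end{proof}

\section{Learning over the Uniform Distribution}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $\lambda=\log(3k(1+W^2/\eps))+\log\log(3s)$. The class $\cH^W_{n,s,k}$ can be $(\eps,\delta)$-PAC learned under the uniform distribution with sample complexity and run-time $n^{O(d)}\log(1/\delta)$, where
\[
d=k^2\lambda\,(\lambda+\log s)\,(k\lambda^3+\log s)=O\big(k^3\log^5(3s(1+W^2/\eps))\big).
\]
\end{theorem}

The proof rests on the following structure theorem. A \emph{subnetwork} of $h$ is the sum of the terms $\tau_j\sigma(\ell_j)$ over a subset of the units.

\begin{theorem}\label{thm:tree}
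Let $h\in\cH^W_{n,s,k}$, $L\ge1$, $\alpha>0$ and $0<\beta\le1/2$. There is a decision tree of depth
\[
O\big(k^2LH\log(sH/\beta)\big),\qquad\text{where }1\le H=O(\log(2+kLW/\alpha)),
\]
in which some leaves $C$ are labeled by subnetworks $g_C$ of at most $35k$ units, such that
\begin{enumerate}
\item[(i)] $x$ reaches an unlabeled leaf with probability at most $\beta$;
\item[(ii)] with probability at most $se^{-L}$, $x$ reaches a labeled leaf $C$ and $|h(x)-g_C(x)|>k\alpha$.
\end{enumerate}
\end{theorem}

The idea is that live units must compete for the same coordinates. If they did not, we could set the head of each unit favorably and then choose the remaining coordinates so as to activate more than $k$ units. The first lemma makes this last choice.

\begin{lemma}\label{lem:spread}
For any $v_1,\dots,v_m\in\R^n$ there is $z\in\{-1,1\}^n$ such that at least $m/6$ indices $a$ satisfy
\[
\ang{v_a,z}\ge\frac{\|v_a\|_1}{8\sqrt m}-3\|v_a\|_2.
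\]
\end{lemma}

\begin{proof}
Take independent uniform signs $\xi_1,\dots,\xi_m$, and set $y_i=\clip_1\big(\frac1{4\sqrt m}\sum_b\xi_b\sgn(v_{bi})\big)$. Given $y$, draw $z_i\in\{-1,1\}$ independently with means $y_i$.

Fix $a$. Call coordinate $i$ \emph{saturated} if $|\sum_{b\ne a}\xi_b\sgn(v_{bi})|>3\sqrt m$. By Chebyshev's inequality this has probability at most $1/9$. By Markov's inequality, with probability at least $7/9$ the sum of $|v_{ai}|$ over saturated $i$ is at most $\|v_a\|_1/2$. Condition on signs $(\xi_b)_{b\ne a}$ for which this holds.

Changing $\xi_a$ from $-1$ to $1$ does not decrease any term $v_{ai}y_i$, and it increases each unsaturated term by $|v_{ai}|/(2\sqrt m)$. So it increases $\ang{v_a,y}$ by at least $\|v_a\|_1/(4\sqrt m)$. Hence one of the two values of $\xi_a$ gives $|\ang{v_a,y}|\ge\|v_a\|_1/(8\sqrt m)$. Given $y$, Chebyshev's inequality shows that $|\ang{v_a,z-y}|\le3\|v_a\|_2$ with probability at least $8/9$.

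Thus $|\ang{v_a,z}|$ satisfies the required lower bound with probability at least $\frac79\cdot\frac12\cdot\frac89>\frac13$. Some $z$ achieves this for at least $m/3$ indices, and either $z$ or $-z$ satisfies the lemma.
\end{proof}

For the proof of Theorem~\ref{thm:tree}, fix
\[
m=7k,\qquad\gamma=\frac1{8\sqrt m},\qquad t=\lceil50L/\gamma\rceil .
\]
Let $\Delta_j(C)=\max_{x\in C}\ell_j(x)$. We say that a set $S$ of free coordinates \emph{hits} unit $j$ on $C$ if
\[
\sum_{i\in S}|w_{ji}|\ge\gamma\Delta_j(C)/4 .
\]

\begin{lemma}\label{lem:conflict}
Among any $m$ units that are live on $C$, some unit is hit by the union of the $t$-heads of the other $m-1$.
\end{lemma}

\begin{proof}
Number the units $1,\dots,m$, write $\Delta_a=\Delta_a(C)>0$, and identify points of $C$ with their free coordinates. Let $J_a$ be the $t$-head of unit $a$, and let $S_a=\bigcup_{b\ne a}J_b$. Let $v_a$ be the restriction of $w_a$ to the free coordinates, with the entries in $J_a$ set to zero, and let $\mu_a=\|v_a\|_\infty$.

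Once $J_a$ is set favorably, $\ell_a$ becomes $c_a+\ang{v_a,x}$, where $c_a=\Delta_a-\|v_a\|_1$. Lemma~\ref{lem:margin} and \eqref{eq:hoeff} give
\[
c_a\ge t\mu_a/2-2\sqrt L\,\|v_a\|_2 .
\]
Apply Lemma~\ref{lem:spread} to $v_1,\dots,v_m$. We get a point $z\in C$ and a set $G$ of at least $m/6>k$ indices that satisfy its inequality. Let $z^a$ be $z$ with $J_a$ set favorably for unit $a$. For $a\in G$,
\begin{align*}
\ell_a(z^a)-\tfrac\gamma2\Delta_a
&\ge(1-\tfrac\gamma2)c_a+\tfrac\gamma2\|v_a\|_1-3\|v_a\|_2\\
&\ge\tfrac t4\mu_a+\tfrac\gamma2\|v_a\|_1-5\sqrt L\,\|v_a\|_2\\
&\ge\big(\sqrt{t\gamma/2}-5\sqrt L\big)\|v_a\|_2\ \ge\ 0 .
\end{align*}
The third line uses the AM--GM inequality and $\mu_a\|v_a\|_1\ge\|v_a\|_2^2$.

Now define $x\in C$ as follows. Outside the heads, $x$ agrees with $z$. A coordinate that lies in some head takes the favorable value for the first unit whose head contains it. Then $x$ and $z^a$ differ only within $S_a$. If no unit $a$ is hit by $S_a$, then
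\[
\ell_a(x)\ge\tfrac\gamma2\Delta_a-2\sum_{i\in S_a}|w_{ai}|>0\qquad\text{for all }a\in G .
\]
So more than $k$ units are active at $x$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:hit}
If $F$ is a set of at least $4m$ units that are live on $C$, then some set of at most $2mt$ free coordinates hits at least $|F|/4$ of them.
\end{lemma}

\begin{proof}
In any $2m$-element subset of $F$, more than $m$ members are hit by the union of the heads of the other members. Otherwise $m$ members that are not hit would contradict Lemma~\ref{lem:conflict}. Choose a uniform $(2m-1)$-element subset $F'\subseteq F$ and then a uniform $j\in F\setminus F'$. By symmetry, the union of the heads of $F'$ hits $j$ with probability at least $1/2$. So for some $F'$, this union hits at least $(|F|-2m)/2\ge|F|/4$ units.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Put $\Delta^*=4W\sqrt{mt}/\gamma$ and $H=1+\max\{0,\log(\Delta^*/\alpha)\}$. Let $F_0$ be the set of units that are live on $\cX$ and have $\Delta_j(\cX)>\Delta^*$. Since $\sum_{i\in S}|w_{ji}|\le W\sqrt{|S|}$, no set of at most $mt$ coordinates hits such a unit. Hence $|F_0|<m$ by Lemma~\ref{lem:conflict}.

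We grow the tree in rounds, keeping a set $F$ of pending units along each path. Initially $F=[s]\setminus F_0$. At the root, and at the subcube $C$ reached after each round, we do the following.
\begin{enumerate}
\item Delete from $F$ every unit that is not live on $C$ or has $\Delta_j(C)\le\alpha$.
\item If $|F|<4m$, make $C$ a leaf and label it by the subnetwork on $F_0\cup F$. This has at most $5m=35k$ units.
\item Otherwise, if $R=\lceil32H\gamma^{-1}\log(sH/\beta)\rceil$ rounds have been completed, make $C$ an unlabeled leaf. If fewer have been completed, perform another round by querying the coordinates given by Lemma~\ref{lem:hit}.
\end{enumerate}
The depth is at most $2mtR=O(k^2LH\log(sH/\beta))$.

To prove (i), define after Step~1 the potential
\[
\Phi=\sum_{j\in F}\big(1+\log(\Delta_j(C)/\alpha)\big),
\]
and set $\Phi=0$ from the moment a labeled leaf is reached. The values $\Delta_j$ never increase along a path, and all pending units with $\Delta_j>\Delta^*$ are deleted at the root. So every term of $\Phi$ lies in $[1,H]$, and no term ever increases.

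Suppose that the queried set $S$ hits $j\in F$. By symmetry, with probability at least $1/2$ the coordinates of $S$ that turn out unfavorable for $j$ carry at least half of $\sum_{i\in S}|w_{ji}|$. Each such coordinate lowers $\Delta_j$ by $2|w_{ji}|$, so $\Delta_j$ falls to at most $(1-\gamma/4)\Delta_j$. The term of $j$ then decreases by at least $\gamma/4$, whether or not $j$ is deleted. The expected decrease of $\Phi$ in a round is therefore at least
\[
\frac{|F|}4\cdot\frac12\cdot\frac\gamma4\ \ge\ \frac{\gamma}{32H}\,\Phi .
\]
After $R$ rounds, $\E\Phi\le sHe^{-\gamma R/(32H)}\le\beta$. Since $\Phi\ge1$ at unlabeled leaves, (i) follows.

To prove (ii), fix $j$. The nodes at which $j$ is deleted for not being live are disjoint subcubes, and $j$ is active on less than an $e^{-L}$ fraction of each. So except with probability $se^{-L}$, no unit deleted for this reason on the path of $x$ is active at $x$. In that case each unit missing from $g_C$ contributes at most $\alpha$ in absolute value, and at most $k$ of them contribute at all.
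\end{proof}

It remains to turn the tree into a rational function. The numerator and denominator can be very large on the exceptional inputs in (ii). However, their norms depend on the number of units at a leaf and not on the depth of the tree. This lets us choose $L$ large enough to absorb them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide the labels by $\sqrt\eps$ and replace $W$ by $\max\{1,W/\sqrt\eps\}$. We may then assume that $\eps=1$ and $W\ge1$, and this changes $\lambda$ by at most a constant factor. For an absolute constant $c_0\ge3$ chosen below, set
\begin{gather*}
L=c_0(k\lambda^3+\log s),\qquad T=W\sqrt{2L},\qquad Y=4kT,\qquad\alpha=\frac1{4k},\qquad\beta=\frac1{48Y^2},\\
N=\lceil\log^2(420kT)\rceil,\qquad d_0=35k(N+1)+1,\qquad M=c_1kT\,e^{35kN^{3/2}}4^{d_0}.
\end{gather*}
Here $c_1\ge1$ is the absolute constant in \eqref{eq:size} below, which does not depend on $c_0$. We have $\log(kT)=O(\lambda+\log c_0)$. So $d_0$, $\log M$, $\log Y$ and $\log(1/\beta)$ are all $O(k\lambda^3\log^3c_0)$, with absolute implied constants. We can therefore fix $c_0$ so that
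\begin{equation}\label{eq:L}
2se^{-L}\le e^{-4d_0},\qquad 16k^2W^2se^{-L}\le\tfrac1{16},\qquad\sqrt{3se^{-L}}\,(Y+3)M\le\beta .
\end{equation}

\emph{Centering the labels.}
By \eqref{eq:Z}, a random label is within $2kT$ of $h(0)$ with probability at least $1-2se^{-L}\ge3/4$. So the median $y_0$ of $O(\log(1/\delta))$ labels satisfies $|y_0-h(0)|\le2kT$ with probability at least $1-\delta/2$. Assume that it does, and let $f=\clip_Y(h-y_0)$. We can produce examples of $f$ from examples of $h$. By \eqref{eq:Z}, $|h-y_0-f|\le2k\,\sigma(Z-T)$, and so
\begin{equation}\label{eq:clip}
\|h-y_0-f\|_2^2\le4k^2\int_0^\infty2r\cdot2se^{-L}e^{-r^2/(2W^2)}\,dr=16k^2W^2se^{-L}\le\tfrac1{16}.
\end{equation}

\emph{Constructing $P$ and $Q$.}
Take the tree of Theorem~\ref{thm:tree}. Call $x$ \emph{typical} if $Z(x)\le T$ and $x$ reaches a labeled leaf $C$ with $|h(x)-g_C(x)|\le1/4$. For a leaf that contains no typical point, put $P_C=Q_C=0$. For any other leaf, let $K$ be the set of units of $g_C$ with $|\ell_j(0)|\le T$, and let $K^+$ be the set of those with $\ell_j(0)>T$. Put $A=\sum_{j\in K^+}\tau_j\ell_j-y_0$ and $z_j=\ell_j/(2T)$. Wherever $Z\le T$, we have
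\[
g_C-y_0=A+2T\sum_{j\in K}\tau_j\sigma(z_j),\qquad\text{and}\qquad |z_j|\le1\ \text{ for }j\in K .
\]
Using Lemma~\ref{lem:newman}, define the polynomials
\[
Q_C=2\prod_{j\in K}q_N(z_j),\qquad P_C=Q_C\cdot\Big(A+2T\sum_{j\in K}\tau_j\frac{p_N(z_j)}{q_N(z_j)}\Big),
\]
which have degree at most $d_0$. Let $P=\sum_C\one_CP_C$ and $Q=\sum_C\one_CQ_C$, summing over the leaves. Their degrees are at most $d_0$ plus the depth of the tree. Since $H=O(\lambda)$ and $\log(1/\beta)=O(\lambda)$, this is $O(d)$.

At a typical point we have $f=h-y_0$, $Q\ge2$, and
\[
|P/Q-f|\le\tfrac14+35k\cdot2T\cdot\tfrac32e^{-\sqrt N}\le\tfrac12 .
\]
Hence $\psi(P,Q,f)=0$ at every typical point.

\emph{Bounding the norms.}
Let $\omega(x)=2+Z(x)/T$, and consider a leaf that contains a typical point $x^*$. Then $|A(x^*)|\le Y+\frac14+70kT$ and $|A(x)-A(x^*)|\le35k(Z(x)+T)$, so $|A(x)|=O(kT)\,\omega(x)$. Also $1+|z_j(x)|\le\omega(x)$ for $j\in K$. By Lemma~\ref{lem:newman} there is an absolute constant $c_1$ such that, for all $x\in\cX$,
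\begin{equation}\label{eq:size}
|P(x)|,\ |Q(x)|\le c_1kT\,e^{35kN^{3/2}}\omega(x)^{d_0}.
\end{equation}
For integers $i\ge1$, \eqref{eq:Z} and \eqref{eq:L} give $\Pr[Z>iT]\le2se^{-Li^2}\le e^{-4d_0i}$. Since $i+3\le e^{3i/2}$,
\[
\E\omega^{2d_0}\le3^{2d_0}+\sum_{i\ge1}(i+3)^{2d_0}e^{-4d_0i}\le3^{2d_0}+1\le4^{2d_0}.
\]
Thus $\|P\|_2,\|Q\|_2\le M$.

\emph{Applying rational regression.}
On unlabeled leaves $\psi=1$, so they contribute at most $\beta$ to $\E\psi(P,Q,f)$. The atypical points of labeled leaves have probability at most $3se^{-L}$, and $\psi\le|P|+(Y+1)|Q|+1$ everywhere. By Cauchy--Schwarz and \eqref{eq:L}, these points contribute at most $\sqrt{3se^{-L}}(Y+3)M\le\beta$.

So Lemma~\ref{lem:regression} applies. With probability at least $1-\delta/2$ it returns $\tilde f$ with $\|\tilde f-f\|_2^2\le5/4$. We output $\tilde f+y_0$, whose loss is at most $\frac12(\sqrt{5/4}+\frac14)^2<1$ by \eqref{eq:clip}. Since $M$, $Y$ and $1/\beta$ are all $2^{O(d)}$, the run-time is $n^{O(d)}\log(1/\delta)$.
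\end{proof}

\section{Matching the Lower Bound for \texorpdfstring{$\cH_{n,s,1}$}{H(n,s,1)}}\label{sec:one}

When $k=1$, a nonzero label reveals the value of a single unit. This allows us to recover the units one at a time, each from a subcube of its own.

\begin{theorem}\label{thm:one}
Let $0<\eta\le1/2$. There is an algorithm that, given uniform examples of any $h\in\cH_{n,s,1}$, runs in time $(ns/\eta)^{O(\log(ns/\eta))}\poly(\log(1/\delta))$ and with probability at least $1-\delta$ outputs $f$ such that $\Pr[f(x)\ne h(x)]\le\eta$.
\end{theorem}

To PAC learn $\cH^W_{n,s,1}$, note that by \eqref{eq:Z} any two values of $h$ differ by at most $4W\sqrt n$. Clip $f$ to within this distance of one observed label. Its loss is then at most $32W^2n\eta$, so it suffices to take $\eta=\min\{1/2,\ \eps/(32W^2n)\}$. This gives the run-time $n^{O(\log s)}$ stated after Theorem~\ref{thm:one-inf}.

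In this section we set
\[
\theta=\frac\eta{2s},\qquad N_0=\lceil32(n+1)^2/\theta\rceil,\qquad L=\lceil\log(4sN_0)\rceil=O(\log(ns/\eta)).
\]
Note that $e^{-L}\le\theta$. We call unit $j$ \emph{heavy} if $\Pr[\ell_j>0]\ge\theta$.

We use the plank theorem of \citet{ball} for the $\ell_\infty$ norm. It states that for any $v_1,\dots,v_m\in\R^n$, there is $y\in[-1,1]^n$ with $|\ang{v_a,y}|\ge\|v_a\|_1/m$ for all $a$.

\begin{lemma}\label{lem:isolate}
For every heavy unit $j$ there is a subcube $C$ that fixes at most $480L$ coordinates and has the following properties.
\begin{enumerate}
\item[(i)] At most one unit other than $j$ is live on $C$.
\item[(ii)] $\Pr_C[\ell_j>4\|v\|_\infty]\ge\theta/2$, where $v$ is the restriction of $w_j$ to the free coordinates of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(t_1,t_2,t_3)=(400L,80L,16L)$, $C_0=\cX$ and $j_1=j$. In step $a$, obtain $C_a$ from $C_{a-1}$ by setting the $t_a$-head of unit $j_a$ favorably. Let $\mu_a$ be the largest absolute weight of $j_a$ on the free coordinates of $C_a$. If $a\le2$ and some unit outside $\{j_1,\dots,j_a\}$ is live on $C_a$, call it $j_{a+1}$ and continue. Otherwise stop, and let $C$ be the last subcube.

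Put $\theta_1=\theta$ and $\theta_2=\theta_3=e^{-L}$. Lemma~\ref{lem:margin} gives $\Pr_{C_a}[\ell_{j_a}>t_a\mu_a/2]\ge\theta_a/2$. Overwriting the coordinates fixed in later steps maps a uniform point of $C_a$ to a uniform point of $C$, and lowers $\ell_{j_a}$ by at most $2\mu_a\sum_{b>a}t_b$. Since $t_a/2-2\sum_{b>a}t_b=8L$, every step $a$ that was performed satisfies
\begin{equation}\label{eq:deep}
\Pr_C[\ell_{j_a}>8L\mu_a]\ge\theta_a/2\ge e^{-L}/2 .
\end{equation}
This proves (ii). For (i), it is enough to show that step 3 is never performed.

Suppose that it is, and write $\ell_{j_a}=c_a+\ang{v_a,x}$ on $C$, so that $\|v_a\|_\infty\le\mu_a$. By the AM--GM inequality, $2\sqrt L\|v_a\|_2\le\|v_a\|_1/3+3L\mu_a$. Hence \eqref{eq:hoeff} and \eqref{eq:deep} give
\[
c_a+\|v_a\|_1/3>5L\mu_a\ge3\mu_a\qquad(a=1,2,3).
\]
Take $y$ from the plank theorem for $v_1,v_2,v_3$. The points of the solid cube that have the same three inner products as $y$ form a nonempty polytope. A vertex of this polytope has at most three coordinates outside $\{-1,1\}$. Rounding them to the nearest sign gives a sign vector $z$ with $|\ang{v_a,z}|\ge\|v_a\|_1/3-3\mu_a$. So each of the three units is active when the free coordinates are set to $z$ or when they are set to $-z$. Two of them are then active at the same point, a contradiction.
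\end{proof}

\begin{lemma}\label{lem:list}
There is a polynomial-time procedure that takes $N_0$ examples from a subcube and outputs at most $4n+1$ vectors, with the following guarantee. If $j$, $C$ and $v$ are as in Lemma~\ref{lem:isolate} and the examples are uniform on $C$, then $v$ is among the outputs with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $G$ be a nonzero multilinear polynomial of degree at most $2$ in the free coordinates. We claim that $\Pr_C[\ell_j>0,\ G\ne0]\ge\theta/8$. Take a monomial of $G$ of maximum degree, and partition $C$ into blocks of at most four points by fixing all variables outside this monomial. The polynomial $G$ is nonzero somewhere in every block. If a block contains a point with $\ell_j>4\|v\|_\infty$, then $\ell_j>0$ on the whole block. The claim now follows from Lemma~\ref{lem:isolate}(ii).

Consider the space of such polynomials that vanish on all the examples seen so far at which $j$ is active. Its dimension is initially at most $(n+1)^2$. While the dimension is positive, each new example lowers it with probability at least $\theta/8$. By Markov's inequality, it is zero after $N_0$ examples with probability at least $3/4$. Moreover, with probability at least $1-N_0se^{-L}\ge3/4$, only live units are active on the examples. Assume that both events occur.

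The procedure solves a linear system to find an affine function $A$ and a polynomial $Q$ of degree at most $2$ such that
\[
y^2-A(x)|y|+Q(x)=0\qquad\text{for all examples $(x,y)$ with $y\ne0$}.
\]
One solution is $A=\ell_j+\ell_{j'}$ and $Q=\ell_j\ell_{j'}$, where $j'$ is the other live unit, or $j'=j$ if there is none. For any solution, the polynomial $\ell_j^2-A\ell_j+Q$ vanishes on the examples at which $j$ is active, because $|y|=\ell_j(x)$ there. So it vanishes on all of $C$. The affine function $r=\ell_j-A/2$ therefore satisfies $r^2=\Gamma$ on $C$, where $\Gamma=A^2/4-Q$ is known.

Either the linear part of $r$ is zero, or some coefficient $r_i$ is nonzero. In the second case, for any fixed $x\in C$, the number $2r_i$ is one of the four values $\pm\sqrt{\Gamma(x)}\pm\sqrt{\Gamma(x^{\oplus i})}$. It determines all other coefficients $r_{i'}$, since the coefficient of $x_ix_{i'}$ in $\Gamma$ is $2r_ir_{i'}$. This gives at most $4n+1$ candidates for the linear part of $r$, and hence for $v$. The procedure discards any branch in which a step cannot be carried out.
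\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The algorithm has three stages, each of which fails with probability at most $\delta/3$.

First, for each of the at most $(2n+1)^{480L}$ subcubes that fix at most $480L$ coordinates, run the procedure of Lemma~\ref{lem:list} independently $O(\log(s/\delta))$ times. The examples are obtained by rejection sampling. By a Chernoff bound, we may cap the number of draws for each subcube at $O(2^{480L}N_0\log(s/\delta))$. Record each output $v$ together with the set $I$ of fixed coordinates, extending $v$ by zeros on $I$. With probability at least $1-\delta/3$, every heavy unit $j$ has a recorded pair $(I_j,v_j)$ in which $v_j$ agrees with $w_j$ outside $I_j$.

Second, let $K=s2^{480L}$ and draw $\lceil4K\eta^{-1}\log(3K/\delta)\rceil$ examples. For each recorded pair $(I,v)$ and each of these examples $(x^0,y^0)$ with $y^0\ne0$, put $\ell(x)=|y^0|+\ang{v,x-x^0}$ and form the rule
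\[
\text{if $x$ agrees with $x^0$ on $I$ and $\ell(x)>0$, predict $\sgn(y^0)\,\ell(x)$.}
\]
For the analysis, split the active region of each heavy unit $j$ into \emph{cells} according to the values of the coordinates in $I_j$. There are at most $K$ cells. With probability at least $1-\delta/3$, every cell of mass at least $\eta/(4K)$ contains an example. The rule formed from this example and $(I_j,v_j)$ applies exactly on that cell, and it is always correct.

Third, let $K'\ge1$ bound the number of rules, and draw $\lceil4K'\eta^{-1}\log(3K'/\delta)\rceil$ new examples. Delete every rule that makes a wrong prediction on one of them. With probability at least $1-\delta/3$, each surviving rule errs on a set of mass at most $\eta/(4K')$.

The output $f$ follows the first surviving rule that applies, and is $0$ if none applies. If $f(x)\ne h(x)$, then a surviving rule errs at $x$, or $x$ lies in a cell of mass less than $\eta/(4K)$, or $x$ activates a unit that is not heavy. These events have total probability at most $\eta/4+\eta/4+s\theta=\eta$. The run-time is $n^{O(L)}\poly(ns/\eta,\log(1/\delta))$.
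\end{proof}

\section{Learning under Arbitrary Labels}\label{sec:agnostic}

We now let $x$ be uniform and allow $y\in[-Y,Y]$ to have any conditional distribution. Put $\mathrm{opt}=\inf\{\cL(h):h\in\cH^W_{n,s,k}\}$.

\begin{theorem}\label{thm:agnostic}
Let $\kappa=k^2W^2/\eps$. For some $d=O(1+\min\{\kappa,\ \kappa^{2/3}\log^{1/3}(3s)\})$, one can find in time $n^{O(d)}(1+Y^2/\eps)\log(1/\delta)$ a polynomial $f$ of degree at most $d$ such that $\sqrt{\cL(f)}\le\sqrt{\mathrm{opt}}+\sqrt\eps$ with probability at least $1-\delta$. In the realizable case no bound on the labels is needed, and the run-time is $n^{O(d)}\log(1/\delta)$.
\end{theorem}

Write $h=\sum_S\hat h(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Let $h^{\le d}$ and $h^{>d}$ be the parts of this sum with $|S|\le d$ and $|S|>d$. The theorem follows from two bounds on $h^{>d}$. The first is a bound on average sensitivity, which removes the factor $\sqrt n\log(ns)$ from the one of \citet{adkm}.

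\begin{lemma}\label{lem:as}
Every $h\in\cH^W_{n,s,k}$ satisfies $\sum_S|S|\,\hat h(S)^2\le4k^2W^2$. Hence $\|h^{>d}\|_2^2\le4k^2W^2/d$.
\end{lemma}

\begin{proof}
Let $g_j(x)=\one\{\ell_j(x)>0\}$. At most $2k$ units are active at $x$ or $x^{\oplus i}$, and flipping $x_i$ changes unit $j$ by at most $2|w_{ji}|$. By Cauchy--Schwarz,
\[
\tfrac14\big(h(x)-h(x^{\oplus i})\big)^2\le2k\sum_jw_{ji}^2\big(g_j(x)+g_j(x^{\oplus i})\big).
\]
Take expectations and sum over $i$. The left side becomes $\sum_S|S|\hat h(S)^2$, and the right side becomes $4k\sum_j\|w_j\|_2^2\,\E g_j\le4k^2W^2$.
\end{proof}

\begin{lemma}\label{lem:tail}
Every $h\in\cH^W_{n,s,k}$ satisfies $\|h^{>d}\|_2^2=O\big(k^2W^2\sqrt{\log(3s)}\,/\,d^{3/2}\big)$ for all integers $d\ge1$.
\end{lemma}

We defer the proof of Lemma~\ref{lem:tail} to Appendix~\ref{apx:tail}.

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
By Lemmas~\ref{lem:as} and~\ref{lem:tail}, we can choose $d$ as stated so that $\|h^{>d}\|_2^2\le\eps/2$ for every $h$ in the class. The polynomial $f^*=\sum_{|S|\le d}\E[y\chi_S(x)]\chi_S$ minimizes $\cL$ among polynomials of degree at most $d$. So for every $h$ in the class,
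\[
\sqrt{\cL(f^*)}\le\sqrt{\cL(h^{\le d})}\le\sqrt{\cL(h)}+\sqrt\eps/2 .
\]
By Hoeffding's inequality, estimating the coefficients of $f^*$ by empirical means gives $f$ with $\|f-f^*\|_2^2\le\eps/2$ within the stated time. The triangle inequality now gives the claimed guarantee.

In the realizable case, subtract one observed label from all the others, and add it back to the output. This does not change $h^{>d}$. By \eqref{eq:Z} we may then take $Y=4kW\sqrt n$, so that $Y^2/\eps=16\kappa n=n^{O(d)}$.
\end{proof}

\begin{remark}\label{rem:tight}
Degree $\Omega(\kappa^{2/3})$ is necessary for large $\kappa$ and $n$, for the same reason as in the Gaussian case \citep[see][]{dkpz}. Let $z=\sum_ix_i/\sqrt n$, and let $h=k\,\sigma(Wz)$ consist of $k$ identical units. By symmetry, $h^{\le d}$ is the projection of $h$ onto the span of $1,z,\dots,z^d$. For fixed $d$ and $n\to\infty$, all inner products among these functions and $h$ converge to their values for Gaussian $z$. For $i\ge1$, the normalized Hermite coefficient of $\sigma$ of degree $2i$ has square $\binom{2i}{i}4^{-i}/(2\pi(2i-1)^2)=\Theta(i^{-5/2})$. Hence $\|h^{>d}\|_2^2=\Omega(k^2W^2d^{-3/2})$ for all sufficiently large $n$.
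\end{remark}

\section{Discussion \& Future Directions}

Sparsity at every point of the hypercube forces a wide network to behave like a narrow one on most subcubes of a shallow partition. Together with rational approximation, this gives a learner that is quasi-polynomial in the width, the weights and the accuracy.

Several questions remain open. For $k\ge2$ we do not know the right exponent, and it is natural to ask for run-time $n^{O_k(\log n)}$ when the other parameters are polynomial. We also do not know whether the dependence on $W$ can be removed, as it is in Theorem~\ref{thm:one}. Finally, Theorems~\ref{thm:main} and~\ref{thm:one} assume noiseless labels and use sparsity at every input, as in Definition~\ref{def:class}. \citet{adkm} remark that their bound extends to networks that are sparse with high probability. Our proofs do not cover that relaxation, because the point constructed in Lemma~\ref{lem:conflict} may be one of the exceptional inputs.

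\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{apx:tail}

\begin{proof}
By Lemma~\ref{lem:as} we may assume that $d\ge4\log(3s)>4$. Assign each coordinate independently and uniformly to one of $d$ buckets $A_1,\dots,A_d$. For a function $F$ on $\cX$, let $D_aF(x)=\frac12(F(x)-F(x^{\oplus A_a}))$.

For $a\ne b$, we have $D_aD_b\chi_S=\chi_S$ if $|S\cap A_a|$ and $|S\cap A_b|$ are both odd, and $D_aD_b\chi_S=0$ otherwise. When $|S|>d$, the first case has probability
\[
\tfrac14\big(1-2(1-2/d)^{|S|}+(1-4/d)^{|S|}\big)\ge\tfrac14(1-2e^{-2})\ge\tfrac16 .
\]
At most $4k$ units are active on the four points involved in $D_aD_bh(x)$. So Parseval's identity and Cauchy--Schwarz give
\begin{equation}\label{eq:second}
\|h^{>d}\|_2^2\le\frac6{d(d-1)}\E\sum_{a\ne b}(D_aD_bh)^2\le\frac{24k}{d(d-1)}\sum_j\E\sum_{a\ne b}\big(D_aD_b\,\sigma(\ell_j)\big)^2,
\end{equation}
where the expectations are over both $x$ and the buckets.

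Fix the buckets and a unit $j$, and let $g_j=\one\{\ell_j>0\}$. Define
\[
z_a=\sum_{i\in A_a}w_{ji}x_i,\qquad V_j=\sum_az_a^2,\qquad X_j=\sum_a\sgn(z_a).
\]
Then $D_a\sigma(\ell_j)=z_a\phi_a$, where
\[
\phi_a=\frac12\int_{-1}^1\one\{\ell_j-z_a+rz_a>0\}\,dr\ \in[0,1].
\]
For $b\ne a$, flipping $A_b$ preserves $z_a$ and subtracts $2z_b$ from $\ell_j$. Hence $D_aD_b\sigma(\ell_j)=z_aD_b\phi_a$, and by monotonicity $(D_b\phi_a)^2\le|D_b\phi_a|=\sgn(z_b)D_b\phi_a$. The substitution $x\mapsto x^{\oplus A_b}$ shows that $\E_x[z_a^2\sgn(z_b)D_b\phi_a]=\E_x[z_a^2\sgn(z_b)\phi_a]$. Summing over $b\ne a$,
\[
\E_x\sum_{b\ne a}\big(D_aD_b\,\sigma(\ell_j)\big)^2\le\E_x\big[z_a^2\,\phi_a\,|X_j-\sgn(z_a)|\big]\le2\E_x\big[z_a^2\,g_j\,(|X_j|+1)\big].
\]
The last step holds because $\phi_a(x)\le g_j(x)+g_j(x^{\oplus A_a})$, while $z_a^2$ and $X_j-\sgn(z_a)$ are unchanged by flipping $A_a$. Now sum over $a$ and $j$ and average over the buckets. Using Cauchy--Schwarz and $\sum_jg_j\le k$, we get
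\begin{equation}\label{eq:cs}
\sum_j\E\sum_{a\ne b}\big(D_aD_b\,\sigma(\ell_j)\big)^2\le2\Big(\E\sum_jg_jV_j^2\Big)^{1/2}\Big(k\E\max_j(|X_j|+1)^2\Big)^{1/2}.
\end{equation}

Given the buckets, each $X_j$ is a sum of $d$ independent symmetric variables in $[-1,1]$. By Hoeffding's inequality and a union bound, $\E\max_j(|X_j|+1)^2=O(d\log(3s))$.

For the other factor, fix $x$ and write
\[
V_j=\|w_j\|_2^2+2\sum_{i<i'}w_{ji}w_{ji'}x_ix_{i'}\,\one\{i\text{ and }i'\text{ share a bucket}\}.
\]
The indicators are pairwise independent and have mean $1/d$. So over the choice of buckets, $V_j$ has mean at most $W^2+Z(x)^2/d$ and variance at most $2W^4/d\le W^4$. By \eqref{eq:Z}, $\E Z^4=O(W^4\log^2(3s))=O(W^4d^2)$. Since $g_j$ depends only on $x$,
\[
\E\sum_jg_jV_j^2\le k\E\big[(W^2+Z^2/d)^2+W^4\big]=O(kW^4).
\]
The right side of \eqref{eq:cs} is therefore $O\big(kW^2\sqrt{d\log(3s)}\big)$. Substituting this into \eqref{eq:second} proves the lemma.
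\end{proof}

\end{document}
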